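\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}
\def\N{\mathbb N}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\E{\mathbb E}\def\PP{\mathbb P}\def\I{\mathbf 1}
\def\F{\mathcal F}\def\G{\mathcal G}\def\J{\mathcal J}
\def\bi{\mathbf i}\def\bj{\mathbf j}\def\bt{\mathbf t}\def\bu{\mathbf u}
\def\tod{\stackrel{d}{\longrightarrow}}
\def\toP{\stackrel{P}{\longrightarrow}}

\title{Conditionally degenerate $U$- and $V$-statistics under ergodicity:
Sequential complexity, limit distributions and bootstrap consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
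\maketitle

\begin{abstract}
We study degree-2 $U$- and $V$-statistics of a stationary ergodic sequence when the kernel is centered conditionally on the past. Suppose that the kernel is, up to a square-integrable weight, a Borel function whose sections have sequential Rademacher complexity $O(\sqrt n)$. We prove that the statistics converge to a shifted weighted sum of $\chi^2$ variables and that the wild bootstrap is consistent. Neither mixing nor continuity nor definiteness is assumed. For the specification test statistics $n^{-1}\sum_{s\ne t}\varepsilon_s\varepsilon_tK(X_s,X_t)$ with bounded $K$, the condition is also necessary for validity over all ergodic samples. If $K$ violates it, then for some stationary ergodic sample the wild bootstrap test rejects a true null hypothesis with probability tending to one along a subsequence. For continuous kernels that also satisfy a local form of the condition, we obtain consistency of model-based bootstrap methods that preserve the conditional centering and, in the limit, the marginal distribution and the second moment of the weight.
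\end{abstract}

\section{Introduction}\label{S1}

Many specification tests for time series are based on a statistic of the form
\begin{equation}\label{eq.T}
T_n=\frac1n\sum_{1\le s\ne t\le n}\varepsilon_s\varepsilon_t\,K(X_s,X_t).
\end{equation}
Here $X_t$ is a regressor, which may contain lagged observations. Under the null hypothesis, the error $\varepsilon_t$ is centered given $X_t$ and the past. Thus $T_n$ is a degenerate $U$-statistic. Leucht \cite{Leu12} derived limit distributions and bootstrap consistency for degenerate $U$-statistics with Lipschitz-type kernels under a rate of weak dependence, and applied the results to \eqref{eq.T}.

A linear statistic $n^{-1/2}\sum_t\varepsilon_tf(X_t)$ needs no such rate: ergodicity and a second moment suffice. Leucht and Neumann \cite{LN13} showed that the same is true of $T_n$ if $K$ is continuous and positive semidefinite, because the statistic is then essentially the squared norm of a martingale in a Hilbert space. This leaves the question of which kernels give a valid test for \emph{every} ergodic sample.

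We answer this question for all bounded Borel kernels. The answer is a quantity from the theory of online learning. The statistic $T_n$ converges in distribution for every stationary ergodic sample with square-integrable errors satisfying the null hypothesis if and only if the functions $K(\cdot,y)$ have sequential Rademacher complexity $O(\sqrt n)$. There is no intermediate case. Either every such sample gives a weighted $\chi^2$ limit and a consistent wild bootstrap, or $T_n$ is not even tight for some absolutely regular sample. On a compact subset of $\R^d$, every H\"older continuous kernel is of the first kind, whatever its exponent. The rectangular window $\I\{|x-y|\le1\}$ on $[-1,1]$ is of the second kind.

To see the difficulty, write $T_n=2n^{-1/2}\sum_t\varepsilon_tG_t(X_t)$ with $G_t(y)=n^{-1/2}\sum_{s<t}\varepsilon_sK(X_s,y)$. For fixed $y$, the variable $G_t(y)$ is small when $K$ is small in mean square. But $X_t$ depends on the earlier errors and may select a point at which $G_t$ is large. Mixing conditions exclude this by a coupling. The complexity condition only says that $\sup_y|G_t(y)|$ is bounded in probability, which does not make the remainder of a finite-rank approximation negligible. Our main observation is that one observation cannot make such a selection at many time scales simultaneously. We prove this by adding one bit per scale to the filtration and bounding the resulting drift by an entropy. If the limit theorem failed along a subsequence, stationarity would force a typical observation to select at many of the corresponding scales at once.

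Section~\ref{S2} reviews earlier work and states the limit theorem and its converse. Section~\ref{S3} treats the wild and the model-based bootstrap. In Section~\ref{S4} we verify the condition for concrete kernels, and return to the specification test and to the weakly dependent setting of \cite{Leu12}. The proofs are collected in Section~\ref{S5}.

\section{Asymptotic distributions of $U$- and $V$-statistics}\label{S2}

\subsection{Survey of literature}

For observations $Z_1,\dots,Z_n$ with common law $P$ and a symmetric kernel $h$, let
\[
nU_n=\frac1n\sum_{s\ne t}h(Z_s,Z_t),\qquad nV_n=\frac1n\sum_{s,t}h(Z_s,Z_t).
\]
For independent observations and a degenerate $h\in L_2(P\otimes P)$, the limit of $nU_n$ is $\sum_j\lambda_j(N_j^2-1)$. Here the $\lambda_j$ are the eigenvalues of $h$ on $L_2(P)$ and the $N_j$ are independent standard normal variables; see Serfling \cite{Se80}. Eagleson \cite{Ea79} and Borisov and Volodko \cite{BV08} treated mixing sequences under summability conditions on an orthogonal expansion of $h$. Leucht \cite{Leu12} replaced such conditions by smoothness of $h$, using wavelets and the $\tau$-coefficients of Dedecker and Prieur \cite{DP05}. Beutner and Z\"ahle \cite{BZ14} deduced limit theorems from convergence of the empirical process, under conditions on the variation of the kernel.

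Two papers dispense with mixing and are closest to ours. Leucht and Neumann \cite{LN13} assume ergodicity and conditional centering, as we do, but require a continuous positive semidefinite kernel. Denker and Gordin \cite{DG14} apply martingale approximation to kernels in projective tensor products of $L_p$ spaces. For general bounded measurable kernels, even the law of large numbers fails under ergodicity; see Aaronson et al.\ \cite{Aa96} and Dehling, Giraudo and Voln\'y \cite{DGV23}. We shall also need convergence of the spectrum of the kernel matrix. This was proved by Koltchinskii and Gin\'e \cite{KG00} for independent data and by Adamczak and Bednorz \cite{AB15} for Markov chains.

Sequential Rademacher complexity is due to Rakhlin, Sridharan and Tewari \cite{RST15a,RST15b}. They showed that growth $o(n)$ characterizes uniform martingale laws of large numbers and online learnability. Dawid and Tewari \cite{DT20} related it to learning from general stochastic processes. Growth $O(\sqrt n)$ is a form of martingale type 2 in the sense of Pisier \cite{Pi75}. We know of no earlier use of this condition for limit distributions of $U$-statistics.

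\subsection{Main results}

All state and index spaces are standard Borel. A \emph{family} $f=(f_y)_y$ on $S$ is a bounded Borel function $(z,y)\mapsto f_y(z)$, $z\in S$. For a function $g$ of the index, $\|g\|=\sup_y|g(y)|$. We write $\nu(\varphi)=\int\varphi\,d\nu$.

\begin{defn}
Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs. A \emph{tree} of depth $n$ is a sequence of $S$-valued labels $x_i=x_i(\sigma_1,\dots,\sigma_{i-1})$, $i\le n$. Put
\[
R_n(f)=\sup_{\text{trees}}\E\sup_y\Bigl|\sum_{i=1}^n\sigma_if_y(x_i)\Bigr|,
\qquad \rho(f)=\sup_{n\ge1}\frac{R_n(f)}{\sqrt n}.
\]
For a kernel $k$ on $S\times S$, these quantities refer to the family $f_y=k(\cdot,y)$.
\end{defn}

The functional $\rho$ is a norm and dominates the supremum norm. By \cite{RST15b}, a $[-1,1]$-valued family has $\rho(f)<\infty$ exactly when its minimax regret in online prediction with absolute loss is $O(\sqrt n)$. Criteria that are easy to check are given in Section~\ref{SS41}.

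Let $\F_t$ be generated by $(Z_s)_{s\le t}$, and let $\mu_t$ be a regular conditional law of $Z_t$ given $\F_{t-1}$. We assume the following.
\begin{enumerate}
\item[(A1)] $(Z_t)_{t\in\Z}$ is a strictly stationary, ergodic, $S$-valued sequence with marginal law $P$.
\item[(A2)] $h(z,y)=w(z)w(y)k(z,y)$, where $w$ is a real Borel function with $P(w^2)<\infty$ and $k$ is a symmetric Borel function with $\rho(k)<\infty$.
\item[(A3)] Almost surely, $\int w(z)k(z,y)\,\mu_1(dz)=0$ for all $y\in S$.
\end{enumerate}
Condition (A3) is the conditional degeneracy $\E(h(Z_1,y)\mid\F_0)=0$, with the factor $w(y)$ removed.

Four lemmas prepare the limit theorem. The first passes from trees to general martingales. Its proof uses the symmetrization of \cite{RST15a} and a convex value function as in \cite{Pi75}.

\begin{lem}\label{l.mart}
Let $(\alpha_t,Z_t)_{t\ge1}$ be $\R\times S$-valued and adapted to a filtration $(\G_t)_{t\ge0}$, with $\E\alpha_t^2<\infty$. Let $\E_{t-1}$ denote integration with respect to a regular conditional law given $\G_{t-1}$. Let $f$ and $f'$ be families, possibly depending on a $\G_0$-measurable parameter, with $\rho(f),\rho(f')\le\Gamma$ for a constant $\Gamma$. Put
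\[
D_n(y)=\sum_{t=1}^n\bigl(\alpha_tf_y(Z_t)-\E_{t-1}[\alpha_tf_y(Z_t)]\bigr).
\]
\begin{enumerate}
\item[(i)] Both $\E\|D_n\|$ and $b\,\PP(\max_{t\le n}\|D_t\|>b)$, $b>0$, are at most $12\Gamma(\sum_{t\le n}\E\alpha_t^2)^{1/2}$.
\item[(ii)] If $|\alpha_t|\le b$ and $D_n$ is formed with the product family $(f_yf'_{y'})_{y,y'}$, then
$\E\|D_n\|\le Cb\Gamma^2\sqrt n\log^{3/2}(en)$ with an absolute constant $C$.
\end{enumerate}
\end{lem}

For a finite interval $I\subset\Z$ and a signed measure $\nu$, put
\[
Q_I=\frac1{|I|}\sum_{t\in I}w(Z_t)^2\delta_{Z_t},\qquad
\|\nu\|_*=\sup_{y,y'}\Bigl|\int k(z,y)k(z,y')\,\nu(dz)\Bigr|,
\]
and let $Q_n=Q_{(0,n]}$. For a merely measurable kernel, $Q_n$ need not approach $w^2P$ in this seminorm. Nevertheless, long blocks of observations resemble one another.

\begin{lem}\label{l.erg}
Under \textup{(A1)} and \textup{(A2)}, the numbers
$d(n,L)=L^{-1}\sum_{u=0}^{L-1}\E\|Q_{(u,u+n]}-Q_L\|_*$
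satisfy $\lim_{n\to\infty}\limsup_{L\to\infty}d(n,L)=0$.
\end{lem}

For a finite measure $Q$, let $\lambda(Q)=(\lambda_j(Q))_{j\in\Z\setminus\{0\}}$ list the eigenvalues of the integral operator with kernel $k$ on $L_2(Q)$. We use the order $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\lambda_{-1}\le\lambda_{-2}\le\dots\le0$, with zeros added as needed. The nonzero entries of $\lambda(Q_n)$ are the nonzero eigenvalues of the matrix $(h(Z_s,Z_t)/n)_{s,t\le n}$. Those of $\lambda(w^2P)$ are the nonzero eigenvalues of $h$ on $L_2(P)$.

\begin{lem}\label{l.spec}
Under \textup{(A1)} and \textup{(A2)}, there is a nonrandom $\lambda\in\ell_2$ with $\|\lambda(Q_n)-\lambda\|_{\ell_2}\toP0$. If $S$ is Polish and $k$ is continuous at $P\otimes P$-almost every point, then $\lambda=\lambda(w^2P)$.
\end{lem}

The last lemma takes the place of a coupling. On average over many disjoint time sets, a Gaussian tail bound for martingales survives an arbitrary data-dependent choice of the index. It is essential that the exponent does not involve $\Gamma$.

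\begin{lem}\label{l.sel}
Let $(Z_t)_{t\ge1}$ have common law $P$ with $P(w^2)=1$ and be adapted to $(\G_t)_{t\ge0}$, with conditional laws $\mu_t$. Let $f$ be as in Lemma~\ref{l.mart}, and suppose that almost surely $\mu_t(wf_y)=0$ for all $t$ and $y$. Let $I_1,\dots,I_M\subset\N$ be disjoint nonrandom finite sets, and let $n_j\ge\max\{|I_j|,M\}$. For an arbitrary random index $Y$, put
\[
\xi_j=\frac1{\sqrt{n_j}}\sum_{s\in I_j}w(Z_s)f_Y(Z_s),\qquad
\eta_j=\frac1{n_j}\sum_{s\in I_j}w(Z_s)^2f_Y(Z_s)^2.
\]
Then, for all $x,v>0$ and every event $B$,
\[
\frac1M\sum_{j=1}^M\PP(B,\ \xi_j>x,\ \eta_j\le v)\le\PP(B)\,e^{1-x^2/(4v)}+r_M,
\]
where $(r_M)$ is a null sequence that depends only on $x$, $v$, $\Gamma$ and the law of $w(Z_1)$.
\end{lem}

\begin{thm}\label{t.lim}
Suppose that \textup{(A1)--(A3)} hold, and let $\lambda$ be as in Lemma~\ref{l.spec}. Then
\[
nU_n\tod\zeta:=\sum_j\lambda_j(N_j^2-1)\qquad\text{and}\qquad nV_n\tod\zeta+\E h(Z_0,Z_0),
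\]
where the $N_j$ are independent standard normal variables and the series converges in $L_2$.
\end{thm}

\begin{rem}
Without continuity, the limit may differ from the one for independent data. Following an example in \cite{Aa96}, let $X_t=X_0+t\theta$ mod $1$ with $\theta$ irrational and $X_0$ uniform. Let $K(x,y)$ be the indicator that $x$ and $y$ lie on the same orbit, and let the errors be independent symmetric signs, independent of $X_0$. This kernel is positive semidefinite, so $\rho(K)\le1$ by Proposition~\ref{p.ker}(i). It vanishes almost everywhere, and yet $T_n\tod N_1^2-1$.
\end{rem}

We turn to the converse. A \emph{regression sample} is a stationary ergodic sequence $Z_t=(X_t,\varepsilon_t)$ in $\mathcal X\times\R$ with $\E\varepsilon_t^2<\infty$ and $\E(\varepsilon_t\mid X_t,\F_{t-1})=0$.

\begin{thm}\label{t.char}
Let $K$ be a bounded symmetric Borel function on $\mathcal X\times\mathcal X$, and let $T_n$ be given by \eqref{eq.T}.
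\begin{enumerate}
\item[(i)] If $\rho(K)<\infty$, then for every regression sample $T_n\tod\sum_j\lambda_j(N_j^2-1)$ for some nonrandom $\lambda\in\ell_2$.
\item[(ii)] If $\rho(K)=\infty$, there is a regression sample for which $T_n\toP+\infty$ along a subsequence. There is also an absolutely regular regression sample for which $(T_n)$ is not tight. In both, the errors are independent symmetric signs.
\end{enumerate}
\end{thm}

\section{Consistency of bootstrap methods}\label{S3}

The weights $\lambda_j$ are unknown, so critical values have to be estimated. We first use the wild bootstrap, which Dehling and Mikosch \cite{DM94} studied for independent data. Let $(\vartheta_t)$ be i.i.d.\ with mean zero and variance one, independent of the sample, and put
\[
nU_n^*=\frac1n\sum_{s\ne t}\vartheta_s\vartheta_th(Z_s,Z_t).
\]
We write $\PP^*$ for probability given the sample.

\begin{thm}\label{t.wild}
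\begin{enumerate}
\item[(i)] Under \textup{(A1)--(A3)}, $nU_n^*\tod\zeta$ in probability. If $\lambda\ne0$, then
\[
\sup_x|\PP^*(nU_n^*\le x)-\PP(nU_n\le x)|\toP0.
\]
\item[(ii)] Let $K$ be as in Theorem~\ref{t.char}, with $\rho(K)=\infty$, and let $\alpha\in(0,1)$. For some regression sample, the probability that $T_n$ exceeds its wild bootstrap $(1-\alpha)$-quantile tends to one along a subsequence.
\end{enumerate}
\end{thm}

A model-based bootstrap generates a new process for each $n$. The argument over many time scales is then unavailable, and we use a local form of the complexity condition. In return, stationarity is not needed.
\begin{enumerate}
\item[(A1$^*$)] Each row $(Z_{n,t})_{t\le n}$ is adapted to a filtration and satisfies the identity in (A3) at every $t$. Moreover, $n^{-1}\sum_t\delta_{Z_{n,t}}\to P$ weakly in probability, and $n^{-1}\sum_t\E w(Z_{n,t})^2\to P(w^2)$.
\item[(A2$^*$)] $S$ is Polish and (A2) holds with continuous $w$ and $k$. For each $y\in S$ and $c>0$ there is a neighbourhood $O$ of $y$ such that
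\begin{equation}\label{eq.loc}
\rho\bigl((k(\cdot,y')-k(\cdot,y))_{y'\in O}\bigr)\le c.
\end{equation}
\end{enumerate}

\begin{thm}\label{t.array}
Under \textup{(A1$^*$)} and \textup{(A2$^*$)}, with $\lambda=\lambda(w^2P)$,
\[
\frac1n\sum_{s\ne t}h(Z_{n,s},Z_{n,t})\tod\zeta,\qquad
\frac1n\sum_{s,t}h(Z_{n,s},Z_{n,t})\tod\zeta+\int h(z,z)\,P(dz).
\]
\end{thm}

Suppose that the data satisfy (A1), (A2$^*$) and (A3). Then any resampling scheme that satisfies (A1$^*$), conditionally on almost every data sequence, reproduces the limits of Theorem~\ref{t.lim}. In contrast to Theorem~3.1 of \cite{Leu12}, which does not assume conditional degeneracy, no dependence coefficient of the bootstrap process has to be estimated.

\section{Kernels and $L_2$-tests for ergodic observations}\label{S4}

\subsection{Verifying the complexity condition}\label{SS41}

\begin{prop}\label{p.ker}
Let $k$ be a bounded symmetric Borel kernel.
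\begin{enumerate}
\item[(i)] If $k(z,y)=\langle\varphi(z),\psi(y)\rangle$ for bounded maps into a Hilbert space, then $\rho(k)\le\sup|\varphi|\sup|\psi|$. If $\psi$ is continuous, \eqref{eq.loc} holds.
\item[(ii)] Let $\mathcal N(\delta)$ be the covering numbers of $\{k(\cdot,y):y\in S\}$ in the supremum norm. If $\int_0^1\sqrt{\log\mathcal N(\delta)}\,d\delta<\infty$, then $\rho(k)<\infty$. If also $y\mapsto k(\cdot,y)$ is continuous in that norm, \eqref{eq.loc} holds.
\item[(iii)] Let $K$ be bounded, symmetric and uniformly H\"older continuous on $\R^d\times\R^d$, with any positive exponent. Put $\ell(x)=\log(e+|x|)$. Then both hypotheses of \textup{(ii)} hold for $k(x,y)=K(x,y)/(\ell(x)\ell(y))$.
\item[(iv)] Let $k$ be $\{0,1\}$-valued. Then $\rho(k)=\infty$ if and only if for every $n$ there are points $x_i,y_j$ with $k(x_i,y_j)=\I\{i\le j\}$, $1\le i,j\le n$.
\end{enumerate}
\end{prop}

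Part (i), with $w(z)=h(z,z)^{1/2}$, covers all positive semidefinite kernels with integrable diagonal, and hence the setting of \cite{LN13}. By part (iii), Theorems~\ref{t.lim} and~\ref{t.wild}(i) apply to $T_n$ for every bounded H\"older kernel on $\R^d$ and every regression sample with $\E\varepsilon_0^2\ell(X_0)^2<\infty$. The rectangular window $\I\{|x-y|\le1\}$ has $\rho=\infty$ by part (iv): take $x_i=-i/n$ and $y_j=1-j/n$.

\subsection{A model-specification test}

Consider the null hypothesis $X_t=g_0(X_{t-1})+\varepsilon_t$, with a given function $g_0$ and i.i.d.\ centered innovations, each independent of the past. As in Section~4.2 of \cite{Leu12}, the test statistic is \eqref{eq.T} with regressor $X_{t-1}$. The bootstrap draws $\varepsilon_t^*$ from the recentered residuals, sets $X_t^*=g_0(X_{t-1}^*)+\varepsilon_t^*$, and recomputes the statistic. We start from $X_0^*=X_0$.

\begin{cor}\label{c.ar}
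Let $g_0$ be continuous with $|g_0(x)|\le a|x|+b$ for some $0\le a<1$, and let $\E\varepsilon_0^2<\infty$. Suppose that the model has a unique stationary law and that $(X_t)$ is stationary. If $K$ is as in Proposition~\ref{p.ker}\textup{(iii)} with $d=1$, then $T_n\tod\zeta$. The residual bootstrap statistic has the same limit, conditionally on almost every data sequence.
\end{cor}

The corresponding result in \cite{Leu12} assumes a contraction $g_0$, innovations with a bounded density and more than four moments, a Lipschitz kernel, and a stationary start of the bootstrap process.

\subsection{Kernels that are only marginally degenerate}

Since $S$ is arbitrary, Theorem~\ref{t.lim} also applies after a martingale approximation. We illustrate this in the setting of \cite{Leu12}, without trying to optimize the rate. For a stationary sequence $(X_t)$ with marginal law $P_X$, let $\tau_r$ be the expected $L_1$-Wasserstein distance between $P_X$ and the conditional law of $X_r$ given $(X_s)_{s\le0}$.

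\begin{cor}\label{c.tau}
Let $(X_t)$ be stationary and ergodic in $\R^d$, with $\E|X_0|^p<\infty$ for some $p>1$ and $\tau_r=O(r^{-a})$ for some $a>2$. Let $h$ be symmetric and Lipschitz continuous, with $\int h(x,y)P_X(dx)=0$ for all $y$. Then $nU_n$ and $nV_n$ converge in distribution to limits of the form $c+\sum_j\lambda_j(N_j^2-1)$.
\end{cor}

The dependence condition of \cite{Leu12} implies this rate. For ergodic sequences with a moment of order greater than one, the convergence in Theorem~2.1 of \cite{Leu12} is therefore a consequence of our Theorem~\ref{t.lim}.

\section{Proofs}\label{S5}

The letter $C$ denotes a constant that may change from line to line. Suprema of jointly measurable functions over a standard Borel parameter are universally measurable, and we take their expectations in the completed measure. Conditional expectations that depend on an index $y$ are computed from one regular conditional law. Under (A2) we rescale so that $|k|\le1$ and $P(w^2)=1$; the case $P(w^2)=0$ is trivial.

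\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{t.lim}]
By the ergodic theorem it suffices to treat $nU_n$. If the assertion fails, there are a bounded continuous $\varphi$, a number $c>0$ and an infinite set $\N'\subset\N$ such that
\begin{equation}\label{eq.bad}
\E\varphi(nU_n)\ge\E\varphi(\zeta)+c,\qquad n\in\N'.
\end{equation}
We construct mixtures of these laws that converge to the law of $\zeta$. Unless stated otherwise, limits refer to $M\to\infty$.

\medskip\noindent\emph{Step 1: a random window and a reference sample.}
For $M\ge2$, choose $n_1<\dots<n_M$ in $\N'$ with $n_1\ge M$ and $n_j\ge(Mn_{j-1})^2$, where $n_0=0$. Then choose $L\ge Mn_M$ so large that
\[
d(n_j,2L)\le\limsup_{L'\to\infty}d(n_j,L')+1/M,\qquad j\le M.
\]
By Lemma~\ref{l.erg}, $d_M:=\max_jd(n_j,2L)\to0$. Let $\bj$ be uniform on $\{1,\dots,M\}$ and $\bu$ uniform on $\{L,\dots,2L-1\}$, independent of each other and of the process. Put
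\[
n=n_\bj,\qquad W=(\bu,\bu+n],\qquad T=\frac1n\sum_{s\ne t\in W}h(Z_s,Z_t),\qquad Q=Q_L.
\]
By stationarity and \eqref{eq.bad}, $\E\varphi(T)\ge\E\varphi(\zeta)+c$. We shall obtain a contradiction by proving $T\tod\zeta$.

We have $\E\|Q_W-Q_{2L}\|_*\le2d_M$. The measure $L^{-1}\sum_{u=0}^{L-1}Q_{(u,u+n_1]}$ is at expected distance at most $2d_M$ from $Q_{2L}$ and at most $2n_1/L$ from $Q$. Hence
\begin{equation}\label{eq.close}
\E\|Q_W-Q\|_*\to0.
\end{equation}
Also, $Q(S)$ and $Q_W(S)$ tend to one in $L_1$.

\medskip\noindent\emph{Step 2: the finite-rank part.}
Fix $J$, and put $\J=\{j:|j|\le J,\ \lambda_j\ne0\}$ and $\kappa_J=\sum_{|j|>J}\lambda_j^2$. By Lemma~\ref{l.spec}, with probability tending to one we have $Q(S)\le2$ and $|\lambda_j(Q)|\ge|\lambda_j|/2$ for $j\in\J$. On this event, choose corresponding orthonormal eigenfunctions $e_j\in L_2(Q)$, measurably in $Z_1,\dots,Z_L$, and extend them to $S$ by
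\begin{equation}\label{eq.ext}
e_j(z)=\lambda_j(Q)^{-1}\int k(z,y)e_j(y)\,Q(dy).
\end{equation}
Off this event, put $e_j=0$. Let
\[
k'(z,y)=k(z,y)-\sum_{j\in\J}\lambda_j(Q)e_j(z)e_j(y).
\]
Each of the functions $e_j$ and $k'(\cdot,y)$ has the form $\int k(\cdot,y')\nu(dy')$, where $\nu$ is $\F_L$-measurable and its total variation is bounded by a constant independent of $M$ and $y$. Consequently, $\rho(k')\le\Gamma$ for a constant $\Gamma=\Gamma(J)$, and
\[
\mu_t(we_j)=\mu_t(wk'(\cdot,y))=0\qquad\text{for all }t>L,\ y\in S.
\]
By \eqref{eq.close}, the integrals of a product of two such functions under $Q_W$ and under $Q$ differ by $o_P(1)$, uniformly. Moreover, $k'(\cdot,y)$ is an orthogonal projection of $k(\cdot,y)$ in $L_2(Q)$, for every $y\in S$. Therefore
\begin{equation}\label{eq.three}
Q_W(e_ie_j)\toP\I\{i=j\},\qquad
\sup_yQ_W(k'(\cdot,y)^2)\le1+o_P(1),\qquad
\iint k'^2\,dQ_W\,dQ_W\toP\kappa_J.
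\end{equation}
For the last relation, replace $Q_W$ by $Q$ in one variable at a time and use Lemma~\ref{l.spec}.

Now decompose
\begin{equation}\label{eq.dec}
T=\sum_{j\in\J}\lambda_j(Q)\Bigl[\Bigl(\frac1{\sqrt n}\sum_{t\in W}w(Z_t)e_j(Z_t)\Bigr)^2-Q_W(e_j^2)\Bigr]+\Delta_J.
\end{equation}
The inner sums are martingales once $\bj$ and $\bu$ are added to $\F_L$. Their quadratic covariations converge by \eqref{eq.three}, and $\E[n^{-1}\max_{t\in W}w(Z_t)^2]\to0$. By the martingale central limit theorem \cite{Mc74} and the Cram\'er--Wold device,
\[
T-\Delta_J\tod\sum_{j\in\J}\lambda_j(N_j^2-1).
\]
By Theorem~4.2 of \cite{Bi68}, it remains to show that
\begin{equation}\label{eq.goal}
\lim_{J\to\infty}\limsup_{M\to\infty}\PP(|\Delta_J|>\delta)=0\qquad\text{for all }\delta>0.
\end{equation}

\medskip\noindent\emph{Step 3: reduction to one evaluation.}
Let $G_t(y)=n^{-1/2}\sum_{\bu<s<t}w(Z_s)k'(Z_s,y)$. Then $\Delta_J=2n^{-1/2}\sum_{t\in W}w(Z_t)G_t(Z_t)$. Since $k'$ is symmetric, the summands are martingale differences. Multiply them by the predictable indicators $\I\{\|G_t\|\le b\}$. Lemma~\ref{l.mart}(i) and Chebyshev's inequality give
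\begin{equation}\label{eq.cheb}
\PP(|\Delta_J|>\delta)\le\frac{C\Gamma}b+\frac4{\delta^2}\,
\E\Bigl[\frac1n\sum_{t\in W}w(Z_t)^2\bigl(G_t(Z_t)^2\wedge b^2\bigr)\Bigr].
\end{equation}
Given everything else, let $\bi$ be uniform on $\{1,\dots,n\}$, and put
\[
\bt=\bu+\bi,\qquad \xi=G_\bt(Z_\bt),\qquad \eta=Q_W(k'(\cdot,Z_\bt)^2).
\]
Let $\widetilde\PP$ be the probability measure with density $w(Z_\bt)^2$. The expectation in \eqref{eq.cheb} equals $\widetilde\E(\xi^2\wedge b^2)$. We have
\[
\widetilde\PP(\eta>v)=\E\, Q_W\{y:Q_W(k'(\cdot,y)^2)>v\}.
\]
Hence \eqref{eq.three}, Markov's inequality for $Q_W$, and uniform integrability of $Q_W(S)$ yield
\begin{equation}\label{eq.eta}
\widetilde\PP(\eta>2)\to0,\qquad\limsup\widetilde\PP(\eta>v)\le\kappa_J/v.
\end{equation}

\medskip\noindent\emph{Step 4: the same observation at all scales.}
We claim that, for all $x,v>0$,
\begin{equation}\label{eq.tail}
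\limsup\widetilde\PP(|\xi|>x,\ \eta\le v)\le2e^{1-x^2/(4v)}.
\end{equation}
Fix $a>0$ and put $B=\{w(Z_\bt)^2>a\}$. The event $\{B,\ \xi>x,\ \eta\le v\}$ is determined by the process and by $(\bj,\bi,\bt)$. Given $(\bj,\bi)$, the time $\bt$ is uniform on $[L+\bi,2L+\bi)$. We change the probability of the event by at most $n_M/L\le1/M$ if we instead take $\bt$ uniform on $[L+n_M,2L+n_M)$ and independent of $(\bj,\bi)$.

After this change, write $\bi=\bi_\bj$, where the $\bi_j$ are independent and uniform on $\{1,\dots,n_j\}$. Condition on $\bt,\bi_1,\dots,\bi_M$. The sets
\[
I_j=\{s:\bt-\bi_j<s<\bt-n_{j-1}\},\qquad j\le M,
\]
are disjoint and lie to the right of $L$. Apply Lemma~\ref{l.sel} with time origin $L$, $f_y=k'(\cdot,y)$ and $Y=Z_\bt$. On $\{\bj=j\}$ we have $\eta_j\le\eta$. Also, $\xi-\xi_j$ consists of at most $n_{j-1}$ terms, so its conditional $L_1$-norm is at most $\Gamma n_{j-1}/\sqrt{n_j}\le\Gamma/M$. Thus, for $0<x'<x$,
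\[
\PP(B,\ \xi>x,\ \eta\le v)\le P(w^2>a)\,e^{1-x'^2/(4v)}+r_M+\frac{\Gamma}{M(x-x')}+\frac1M.
\]
Let $M\to\infty$ and then $x'\uparrow x$, and argue in the same way for $-k'$. Integration over $a\in(0,\infty)$ gives \eqref{eq.tail} by Fatou's lemma, since the left-hand side is dominated by the integrable function $P(w^2>a)$.

Use \eqref{eq.eta} and \eqref{eq.tail} once with the threshold $2$ and once with a general $v$. Integrating the tail of $|\xi|$ over $(0,b)$, we obtain
\[
\limsup\widetilde\E(\xi^2\wedge b^2)\le
\int_0^\infty2x\min\Bigl\{2e^{1-x^2/8},\ 2e^{1-x^2/(4v)}+\frac{\kappa_J}v\Bigr\}\,dx.
\]
The right-hand side involves neither $b$ nor $\Gamma$. In \eqref{eq.cheb}, let $M\to\infty$, $b\to\infty$, $J\to\infty$ and $v\to0$, in this order. Dominated convergence gives \eqref{eq.goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.char}]
For (i), apply Theorem~\ref{t.lim} with $w(x,\varepsilon)=\varepsilon$ and $k=K$. The signed measure $A\mapsto\int\varepsilon\I_A(x)\,\mu_1(dx,d\varepsilon)$ vanishes almost surely on a countable generating algebra, and hence identically. This gives (A3).

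For (ii), assume $|K|\le1$. For a tree, write $G_t(y)=\sum_{i\le t}\sigma_iK(x_i,y)$.

\medskip\noindent\emph{Step 1: a large linear sum.}
For all $c\ge1$ and $\delta\in(0,1)$, there are $n$ and a tree of depth $n$ with
\begin{equation}\label{eq.large}
\PP\Bigl(\max_{t\le n}\|G_t\|>c\sqrt n\Bigr)>1-\delta.
\end{equation}
Suppose not. In any tree of depth $n$, restart the sum whenever its norm exceeds $c\sqrt n$. At that moment the norm is at most $2c\sqrt n$. Each further restart has conditional probability at most $1-\delta$. Thus $\PP(\|G_n\|>2jc\sqrt n)\le(1-\delta)^j$ for all $j$, which implies $\rho(K)\le2c/\delta$.

\medskip\noindent\emph{Step 2: a large quadratic sum.}
For all $D,\delta>0$ there are a tree of some depth $m$ and a stopping time $\theta\le m$ such that
\begin{equation}\label{eq.quad}
\PP\Bigl(\sum_{s\ne t\le\theta}\sigma_s\sigma_tK(x_s,x_t)\ge Dm\Bigr)\ge1-3\delta.
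\end{equation}
To see this, put $A=1+\delta^{-1/2}$. Choose an integer $B$ such that, for every $n$, a simple random walk reaches $\lceil A\sqrt n\rceil$ within $Bn$ steps with probability at least $1-\delta$. Follow the tree of \eqref{eq.large} up to the first time $\theta_0\le n$ at which $|G_{\theta_0}(y)|>c\sqrt n$ for some $y$; stop at $n$ if there is no such time. Then use the constant label $y$ until the sum of the new signs equals $\lceil A\sqrt n\rceil\operatorname{sign}G_{\theta_0}(y)$, but for at most $Bn$ steps. Call the final time $\theta$, and put $m=(B+1)n$.

The sum over pairs $s<t$ in the first phase is a martingale with increments bounded by $c\sqrt n$. It is at least $-cn\delta^{-1/2}$ with probability at least $1-\delta$. If both phases succeed, the pairs $s\le\theta_0<t$ contribute at least $cAn$. The pairs $s<t$ in the second phase contribute at least $-(4A^2+B)n/2$. The sum in \eqref{eq.quad} is then at least $(2c-4A^2-B)n$. Since $c$ is arbitrary, \eqref{eq.quad} follows. The sum is also at most $m^2$, so increasing $D$ makes $m$ as large as we wish.

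\medskip\noindent\emph{Step 3: episodes.}
Fix $x_0\in\mathcal X$ and put $p_0=2$. We define trees of levels $l=1,2,\dots$ recursively. Let $F_l$ be the finite set consisting of $x_0$ and all labels of the trees of lower levels. Choose the tree of level $l$ by \eqref{eq.quad}, with $3\delta=2^{-l}$, $D\ge2^{l+2}l|F_l|$ and depth $m_l\ge p_{l-1}$. Set its labels after the stopping time equal to $x_0$. Choose a prime $p_l\in[2^lm_l,2^{l+1}m_l]$.

Let $(\varepsilon_t)_{t\in\Z}$ be independent symmetric signs. Independently of them, we shall specify a stationary collection of intervals, called episodes. An episode of level $l$ has length $m_l$. During it, $X_t$ is the label that the tree of level $l$ assigns to the signs observed in the episode before time $t$. Where episodes overlap, the highest level has priority. Outside all episodes, $X_t=x_0$. In particular, $\varepsilon_t$ is independent of $X_t$ and the past.

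For a sample size $n\le3p_l$, let $E_l$ be the event that $(0,n]$ contains a complete episode of level $l$ and meets no other episode of level $l$ or higher. Condition on a collection of episodes in $E_l$. Let $H$ be the part of that episode up to its stopping time. The indicators $\I_H(t)$ are predictable, and $X_t\in F_l$ for $t\in(0,n]\setminus H$. The pairs $s\ne t$ that are not both in $H$ contribute to $nT_n$ the amount
\[
\sum_{x\in F_l}\Bigl(\sum_{s\notin H}\varepsilon_s\I\{X_s=x\}\Bigr)
\Bigl(\sum_t(1+\I_H(t))\varepsilon_tK(x,X_t)\Bigr)-\sum_{s\notin H}K(X_s,X_s).
\]
Both brackets are martingales, so this expression has $L_1$-norm at most $3|F_l|n$. The pairs in $H$ contribute at least $\frac23l|F_l|n$ with probability at least $1-2^{-l}$. Hence
\begin{equation}\label{eq.blow}
\PP(T_n\ge l/3\mid E_l)\ge1-2^{-l}-9/l.
\end{equation}

\medskip\noindent\emph{Step 4: two stationary collections.}
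First, let the episodes of level $l$ recur with period $p_l$, with independent uniform phases. A given time lies in an episode of level $l$ with probability at most $2^{-l}$, so the highest level is almost surely well defined. The product of rotations of distinct prime orders is ergodic, and so is its product with the Bernoulli shift of the signs. Thus $(X_t,\varepsilon_t)$ is a regression sample. For $n=p_l$,
\[
\PP(E_l^c)\le\frac{m_l}{p_l}+\sum_{i>l}\frac{m_i+p_l}{p_i}\le3\cdot2^{-l}.
\]
By \eqref{eq.blow}, $T_{p_l}\toP+\infty$.

Second, partition $\Z$ into the cycles of a stationary renewal process. A cycle is an episode of level $l$ with probability $1/p_l$, and otherwise a single time outside all episodes. The mean cycle length $\bar m$ is at most $2$. The type of the current cycle and the signs observed in it form a stationary, irreducible, aperiodic Markov chain on a countable space. The sample is a function of this chain and is therefore absolutely regular.

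Take $n=\lceil\bar mp_l\rceil$. The window contains $p_l(1+o_P(1))$ cycles, so the number of cycles of level $l$ is asymptotically Poisson with mean one. Higher levels occur with vanishing probability, as $p_l\sum_{i>l}p_i^{-1}\le2^{-l}$. The same holds for cycles of level at least $l$ covering an endpoint. Hence $\PP(E_l)\to e^{-1}$, and $(T_n)$ is not tight by \eqref{eq.blow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.wild}]
(i) By passing to subsequences, we may fix a data sequence for which $\lambda(Q_n)\to\lambda$, $Q_n(S)\to1$ and $\max_{t\le n}w(Z_t)^2/n\to0$. Define $\J$ and $\kappa_J$ as before. Let $a_j$, $j\in\J$, be orthonormal eigenvectors of $(h(Z_s,Z_t)/n)_{s,t}$ for the eigenvalues $\lambda_j(Q_n)$. The eigenvalue equation gives
\[
\max_t|a_{j,t}|\le|\lambda_j(Q_n)|^{-1}(Q_n(S)/n)^{1/2}\max_t|w(Z_t)|\to0.
\]
Therefore $(\sum_ta_{j,t}\vartheta_t)_{j\in\J}$ is asymptotically standard normal by Lindeberg's theorem, and $\sum_ta_{j,t}^2\vartheta_t^2\to1$ in $\PP^*$-probability. The difference
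\[
nU_n^*-\sum_{j\in\J}\lambda_j(Q_n)\Bigl[\Bigl(\sum_ta_{j,t}\vartheta_t\Bigr)^2-\sum_ta_{j,t}^2\vartheta_t^2\Bigr]
\]
is a quadratic form without diagonal. Its conditional second moment is at most $2\sum_{j\notin\J}\lambda_j(Q_n)^2\to2\kappa_J$. Letting $J\to\infty$ proves the convergence. If $\lambda\ne0$, then $\zeta$ has an absolutely continuous independent summand. Its distribution function is then continuous, and P\'olya's theorem gives uniform convergence.

(ii) With sign errors, the bootstrap statistic is centered and has conditional variance at most $2\sup K^2$. Its $(1-\alpha)$-quantile is thus bounded by a constant. Use the first sample of Theorem~\ref{t.char}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.array}]
Drop the row index, and let $Q=w^2P$ and $W=(0,n]$. By (A1$^*$), $n^{-1}\sum_t\E(w(Z_t)^2-b)_+\to P((w^2-b)_+)$ for every $b$. Hence $n^{-1}\E\max_tw(Z_t)^2\to0$, and $Q_n(\varphi)\to Q(\varphi)$ in $L_1$ for every bounded, $Q$-almost everywhere continuous $\varphi$. This takes care of the diagonal terms.

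Define $e_j$, $k'$, $\Delta_J$ and $G_t$ as in the proof of Theorem~\ref{t.lim}, with this nonrandom $Q$. By \eqref{eq.ext}, the $e_j$ are bounded and continuous, and $we_j$ is conditionally centered. Thus $k'$ satisfies (A2$^*$), the first term in \eqref{eq.dec} has the same limit as before, and \eqref{eq.cheb} holds for large $n$. It suffices to show that, for each $b$, the expectation in \eqref{eq.cheb} has upper limit at most $16\kappa_J$.

Fix $c>0$. Cover $S$ by balls with $Q$-null boundaries on which \eqref{eq.loc} holds for $k'$. This gives finitely many disjoint $Q$-continuity sets $A_i$ and points $y_i$ with
\[
Q\Bigl(S\setminus\bigcup_iA_i\Bigr)\le c,\qquad\rho\bigl((k'(\cdot,y)-k'(\cdot,y_i))_{y\in A_i}\bigr)\le c.
\]
By Lemma~\ref{l.mart}(i), $O_i=\max_t\sup_{y\in A_i}|G_t(y)-G_t(y_i)|$ satisfies $\PP(O_i>x)\le Cc/x$. Hence $\E(O_i^2\wedge b^2)\le Cbc$. Put $\Xi_i=\max_t\sup_{y\in A_i}(G_t(y)^2\wedge b^2)$. Doob's inequality for $G_t(y_i)$ gives
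\[
\E\Xi_i\le8Q(k'(\cdot,y_i)^2)+Cbc+o(1).
\]
Since $\Xi_i\le b^2$ and $Q_n(A_i)\to Q(A_i)$ in $L_1$, the expectation in \eqref{eq.cheb} is at most
\[
\sum_iQ(A_i)\E\Xi_i+b^2c+o(1)\le16(\kappa_J+c^2)+Cbc+b^2c+o(1).
\]
Here we used $|k'(\cdot,y)-k'(\cdot,y_i)|\le c$ for $y\in A_i$. Let $c\to0$.
\end{proof}

\subsection{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma~\ref{l.mart}]
By conditioning on $\G_0$, we may take the families to be nonrandom. Write $f(x)$ for the function $y\mapsto f_y(x)$. We first show that, for every tree with real weights $a_i=a_i(\sigma_1,\dots,\sigma_{i-1})$,
\begin{equation}\label{eq.weights}
\E\Bigl\|\sum_{i\le n}\sigma_ia_if(x_i)\Bigr\|\le6\Gamma\Bigl(\E\sum_{i\le n}a_i^2\Bigr)^{1/2}.
\end{equation}
A predictable change of signs allows us to assume $a_i\ge0$.

Suppose first that $\sum a_i^2\le1$ on every path. Let $m_i$ be the least odd integer that is at least $Na_i^2$. Form a new tree by repeating the label $x_i$ for $m_i$ steps, taking for $\sigma_i$ the sign of the sum of these $m_i$ signs, and padding to depth $N+2n$. Given $\sigma_1,\dots,\sigma_n$, the $i$th block sum has mean $\sigma_i(\sqrt{2N/\pi}\,a_i+o(\sqrt N))$, and the padding has mean zero. Jensen's inequality and $N\to\infty$ bound the left-hand side of \eqref{eq.weights} by $\sqrt{\pi/2}\,\Gamma$.

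In general, put $A_i=a_1^2+\dots+a_i^2$, and split the sum according to the predictable conditions $4^{l-1}<A_i\le4^l$, $l\in\Z$. Apply the preceding bound to each part, conditionally on the signs before its first term. The total is at most
\[
\sqrt{\pi/2}\,\Gamma\sum_l2^l\PP(A_n>4^{l-1})\le4\sqrt{\pi/2}\,\Gamma\,\E A_n^{1/2},
\]
which proves \eqref{eq.weights}.

For $\theta>0$ and a bounded function $g$ of the index, define
\[
\Phi_j(g)=\sup\E\Bigl[\Bigl\|g+\sum_{i\le j}\sigma_ia_if(x_i)\Bigr\|-\theta\sum_{i\le j}a_i^2\Bigr],
\]
with the supremum over weighted trees of depth $j$. Then $\Phi_0(g)=\|g\|$, and $\Phi_n(0)\le9\Gamma^2/\theta$ by \eqref{eq.weights}. Each $\Phi_j$ is a supremum of affine functions of finitely many values of $g$, so Jensen's inequality applies to it. Joining two trees at a new root gives
\begin{equation}\label{eq.two}
\tfrac12\Phi_{j-1}(g+af(x))+\tfrac12\Phi_{j-1}(g-af(x))\le\Phi_j(g)+\theta a^2.
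\end{equation}
Let $(\alpha_t',Z_t')$ be a conditionally independent copy of $(\alpha_t,Z_t)$ given $\G_{t-1}$, and let $\sigma$ be an independent sign. Jensen's inequality, symmetry, convexity and \eqref{eq.two} yield
\begin{align*}
\E_{t-1}\Phi_{n-t}(D_t)
&\le\E_{t-1}\Phi_{n-t}\bigl(D_{t-1}+\sigma[\alpha_tf(Z_t)-\alpha_t'f(Z_t')]\bigr)\\
&\le\E_{t-1}\Phi_{n-t}\bigl(D_{t-1}+2\sigma\alpha_tf(Z_t)\bigr)
\le\Phi_{n-t+1}(D_{t-1})+4\theta\,\E_{t-1}\alpha_t^2.
\end{align*}
Thus $\E\|D_n\|\le9\Gamma^2/\theta+4\theta\sum_t\E\alpha_t^2$. Optimizing $\theta$ gives the first bound in (i). The second is Doob's inequality for the submartingale $\|D_t\|$.

For (ii), repeat the induction for the product family $ff'$, with $\theta=0$ and all weights equal to $2b$. By convexity, \eqref{eq.two} holds for $|a|\le2b$, and we obtain $\E\|D_n\|\le2bR_n(ff')$. We now use Lemma~4 of \cite{RST15b}. Let $R_n^+$ be defined like $R_n$ but without the absolute value. That lemma states that, for $[-1,1]$-valued classes $F_1,F_2$ with $R_n^+(F_i)\ge1$ and a function $\phi$ with Lipschitz constant $c$ in the maximum norm,
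\[
R_n^+(\phi(F_1,F_2))\le8c\bigl(1+4\sqrt2\log^{3/2}(en^2)\bigr)\bigl(R_n^+(F_1)+R_n^+(F_2)\bigr).
\]
Take $F_1=\{\pm f_y/\sup|f|\}$, define $F_2$ likewise from $f'$, and let $\phi$ be the product on $[-1,1]^2$. The proviso holds since $R_n^+(F_i)\ge R_1^+(F_i)=1$. Hence $R_n(ff')\le C\Gamma^2\sqrt n\log^{3/2}(en)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.erg}]
If the assertion fails, there are $c>0$ and integers $L_1<L_2<\cdots$ with
\[
2(L_1+\dots+L_{j-1})/L_j\le2^{-j}\quad\text{for all }j,\qquad d(L_{j-1},L_j)\ge c\quad\text{for even }j.
\]
Fix an even $M$. Let $\bu_j$ be uniform on $\{0,\dots,L_j-1\}$, independently of each other and of the process, and put $\bt=1+\bu_1+\dots+\bu_M$. Let $\nu_j$ be the average of $w(Z_\bt)^2\delta_{Z_\bt}$ over $\bu_1,\dots,\bu_j$. Its expected distance in $\|\cdot\|_*$ from $Q_I$ is at most $2^{-j}$, where $I=\bu_{j+1}+\dots+\bu_M+(0,L_j]$. Stationarity therefore gives
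\begin{equation}\label{eq.var}
\frac{Mc}2\le\sum_{j=2}^Md(L_{j-1},L_j)\le2+\sum_{j=2}^M\E\|\nu_{j-1}-\nu_j\|_*.
\end{equation}
Replace $w^2$ by $w^2\wedge b$ in the definition of $\nu_j$. This changes the right-hand side by at most $2MP((w^2-b)_+)$.

Now fix the path of the process, so that only the finitely-valued variables $\bu_j$ are random. Choose a sign $s_j$ and points $y_j,y_j'$, as functions of $\bu_j,\dots,\bu_M$, such that $g_j=s_jk(\cdot,y_j)k(\cdot,y_j')$ satisfies
\[
(\nu_{j-1}-\nu_j)(g_j)\ge\tfrac12\|\nu_{j-1}-\nu_j\|_*.
\]
Let $\bar g_j$ be the average of $g_j$ over $\bu_j$. Since $\nu_j$ does not depend on $\bu_j$, we have $\E\nu_j(g_j)=\E\nu_j(\bar g_j)$. Consequently,
\[
\frac12\sum_{j=2}^M\E\|\nu_{j-1}-\nu_j\|_*
\le\E\Bigl[(w^2\wedge b)(Z_\bt)\sum_{j=2}^M(g_j-\bar g_j)(Z_\bt)\Bigr]
\le b\,\E\sup_z\Bigl|\sum_{j=2}^M(g_j-\bar g_j)(z)\Bigr|.
\]
In the order $j=M,\dots,2$, the last sum is a martingale of the kind in Lemma~\ref{l.mart}(ii). Its observations are $(y_j,y_j')\in S^2$ and its index is $z$. By symmetry of $k$, both factor families have complexity $\rho(k)$. The last expectation is therefore $o(M)$, uniformly in the path. Dividing \eqref{eq.var} by $M$ and letting $M\to\infty$ gives $c/2\le2P((w^2-b)_+)$. This is false for large $b$.
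\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.spec}]
Let $Q$ be a finitely supported probability measure, and let $(N_z)$ be independent standard normal variables. Conditioning on their absolute values, \eqref{eq.weights} gives
\[
\E\sup_y\Bigl|\sum_zN_zQ(\{z\})^{1/2}k(z,y)\Bigr|\le6\rho(k).
\]
By Sudakov's inequality, for $J\ge2$ the sections $k(\cdot,y)$ are covered by $J$ balls of radius $C\rho(k)/\sqrt{\log J}$ in $L_2(Q)$. Replacing each section by a center gives an operator of rank at most $J$ within this Hilbert--Schmidt distance. Hence
\[
\sum_{|j|>J}\lambda_j(Q)^2\le C\rho(k)^2/\log J.
\]
By scaling, the sequences $\lambda(Q)$ with $Q$ finitely supported and $Q(S)\le2$ lie in a compact set of ordered sequences in $\ell_2$. The power sums $\sum_j\lambda_j^p$, $p=2,3,\dots$, are continuous on $\ell_2$ and separate ordered sequences. It thus suffices to show that each of them converges in probability to a constant along $Q_n$.

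The $p$th power sum equals
\[
s(Q)=\int k(z_1,z_2)k(z_2,z_3)\cdots k(z_p,z_1)\,dQ^{\otimes p}.
\]
Each variable occurs in exactly two factors. Changing one measure at a time gives
\[
|s(Q)-s(Q')|\le p\max\{Q(S),Q'(S)\}^{p-1}\|Q-Q'\|_*.
\]
Put $\bar s=\arctan s$. All the masses $Q_I(S)$ have mean one, so Lemma~\ref{l.erg} implies
\[
\lim_{n\to\infty}\limsup_{L\to\infty}\E\Bigl|\bar s(Q_L)-\frac1L\sum_{u=0}^{L-1}\bar s(Q_{(u,u+n]})\Bigr|=0.
\]
For fixed $n$, the average tends to $c_n=\E\bar s(Q_n)$ by the ergodic theorem. Hence $(c_n)$ is a Cauchy sequence, and $\bar s(Q_L)$ converges in probability to its limit. As $|s(Q_L)|\le Q_L(S)^p$, the limit of $s(Q_L)$ is finite.

Finally, if $S$ is Polish, then $Q_n\to w^2P$ weakly almost surely. If $k$ is almost everywhere continuous, so is the integrand above, and $s(Q_n)\to s(w^2P)$ for every $p$.
\end{proof}

The next proof uses the principle that the drift caused by adding a discrete variable to a filtration is controlled by its entropy; see Yor \cite{Yo85}. Russo and Zou \cite{RZ16} bound selection bias by the information in the selected index. Here that information may be infinite, and we reveal only one bit per time set.

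\begin{proof}[Proof of Lemma~\ref{l.sel}]
Let $\chi_j$ be the indicator of $\{B,\ \xi_j>x,\ \eta_j\le v\}$, let $\chi=(\chi_1,\dots,\chi_M)$, and put $p=M^{-1}\sum_j\E\chi_j$. We may assume $p>0$. Let $\G_t'$ be generated by $\G_t$ and $\chi$, and let $\mu_t'$ be the conditional law of $Z_t$ given $\G_{t-1}'$. Put $a_s=\chi_j/\sqrt{n_j}$ for $s\in I_j$, and $a_s=0$ otherwise. These weights are $\G_0'$-measurable. Since $\mu_s(wf_y)=0$ for all $y$,
\begin{equation}\label{eq.split}
Mpx\le\E\sum_j\chi_j\xi_j
=\E\sum_sa_s(\delta_{Z_s}-\mu_s')(wf_Y)+\E\sum_sa_s(\mu_s'-\mu_s)(wf_Y).
\end{equation}
Here each integral is computed for fixed $y$ and then evaluated at $y=Y$. Take the supremum over $y$ in the first term, and apply Lemma~\ref{l.mart}(i) in the filtration $(\G_t')$. This bounds the first term by $12\Gamma\sqrt M$.

For the second term, let $H_s^2=\int(\sqrt{d\mu_s'}-\sqrt{d\mu_s})^2$. The Cauchy--Schwarz inequality gives, for every square-integrable $\varphi$,
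\begin{equation}\label{eq.hell}
|(\mu_s'-\mu_s)(\varphi)|\le H_s\bigl(2(\mu_s+\mu_s')(\varphi^2)\bigr)^{1/2}.
\end{equation}
The quantity $H_s^2$ is at most the Kullback--Leibler divergence of $\mu_s'$ from $\mu_s$. The mean of this divergence is the conditional mutual information of $\chi$ and $Z_s$ given $\G_{s-1}$. Writing $\operatorname{Ent}$ for Shannon entropy, we get
\[
\E H_s^2\le\operatorname{Ent}(\chi\mid\G_{s-1})-\operatorname{Ent}(\chi\mid\G_s).
\]
The vector $\chi$ vanishes off $B$. A Bernoulli variable with mean $q$ has entropy at most $q\log(e/q)$, which is concave in $q$. Conditioning on $\I_B$ and using subadditivity of entropy, we find
\begin{equation}\label{eq.ent}
\sum_s\E H_s^2\le\operatorname{Ent}(\chi)\le1+Mp\log\frac{e\,\PP(B)}p.
\end{equation}

Next, split $w^2=(w^2\wedge b)+(w^2-b)_+$ and apply Lemma~\ref{l.mart}(ii). This gives
\[
\E\sup_y\frac1{n_j}\Bigl|\sum_{s\in I_j}(\delta_{Z_s}-\mu_s)(w^2f_y^2)\Bigr|\le\delta_M,
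\]
where
\[
\delta_M=\Gamma^2\sup_{n\ge M}\inf_{b>0}\Bigl\{\frac{Cb\log^{3/2}(en)}{\sqrt n}+2P((w^2-b)_+)\Bigr\}\to0.
\]
The same bound holds with $\mu_s'$, because that lemma applies in any filtration. Since $\chi_j\eta_j\le\chi_jv$, it follows that
\begin{equation}\label{eq.qv}
\E\sum_sa_s^2(\mu_s+\mu_s')(w^2f_Y^2)\le2M(pv+\delta_M).
\end{equation}
Combine \eqref{eq.split}--\eqref{eq.qv} by the Cauchy--Schwarz inequality, and divide by $Mp$:
\begin{equation}\label{eq.final}
x\le\frac{12\Gamma}{p\sqrt M}
+2\Bigl(\log\frac{e\,\PP(B)}p+\frac1{Mp}\Bigr)^{1/2}\Bigl(v+\frac{\delta_M}p\Bigr)^{1/2}.
\end{equation}
Suppose that $p\ge\PP(B)e^{1-x^2/(4v)}+r$ for some $r>0$. Then $r\le p\le1$, and
\[
\log\frac{e\,\PP(B)}p\le\frac{x^2}{4v}+\log\frac{p-r}p\le\frac{x^2}{4v}-r.
\]
The right-hand side of \eqref{eq.final} is then at most $(x^2-4vr)^{1/2}+o(1)$ as $M\to\infty$. This is impossible once $M$ exceeds a threshold that depends only on $r$, $x$, $v$, $\Gamma$ and the law of $w(Z_1)$.
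\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.ker}]
(i) Orthogonality of martingale differences gives $\E|\sum_i\sigma_i\varphi(x_i)|^2\le n\sup|\varphi|^2$. For \eqref{eq.loc}, replace $\psi$ by $\psi-\psi(y)$ on a neighbourhood of $y$.

(ii) By Azuma's inequality, the process $y\mapsto n^{-1/2}\sum_i\sigma_ik(x_i,y)$ has sub-Gaussian increments for the supremum distance between sections, uniformly over trees. Both claims follow from Dudley's entropy bound.

(iii) The map $y\mapsto k(\cdot,y)$ is H\"older continuous in the supremum norm, and sections with $|y|>e^{1/\delta}$ have norm at most $C\delta$. Hence $\log\mathcal N(\delta)=O(1/\delta)$.

(iv) The Littlestone dimension $D$ is the supremum of the depths of trees in which every sign sequence admits a $y$ with $k(x_i,y)=\I\{\sigma_i=1\}$ for all $i$. By a theorem of Shelah and Hodges, $D=\infty$ if and only if the stated configurations exist for all $n$; see \cite{ALMM19}. If $D=\infty$, then $R_n(k)\ge n/2$. If $D<\infty$, then $R_n(k)\le C\sqrt{(D+1)n}$ by Alon et al.\ \cite{Al21}.
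\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.ar}]
Let $\pi$ be the stationary law and $F$ the law of the innovations. Uniqueness of $\pi$ implies ergodicity. Together with the growth bound and the continuity of $g_0$, it also implies that $\pi$ has a second moment. Put $Z_t=(X_{t-1},\varepsilon_t)$ and $w(x,\varepsilon)=\varepsilon\ell(x)$, and take $k$ from Proposition~\ref{p.ker}(iii). Then (A1), (A2$^*$) and (A3) hold with $P=\pi\otimes F$.

It remains to check (A1$^*$). The bootstrap innovations are centered. For almost every data sequence, their law and second moment converge to those of $F$; fix such a sequence. The growth bound gives $\sup_{n,t}\E^*(X_t^*)^2<\infty$, so the random measures $\pi_n=n^{-1}\sum_t\delta_{X_{t-1}^*}$ are tight. Let $\varphi(x,\varepsilon)$ be bounded, continuous, and Lipschitz in $\varepsilon$ uniformly in $x$. A martingale variance bound gives
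\begin{equation}\label{eq.occ}
\frac1n\sum_t\varphi(X_{t-1}^*,\varepsilon_t^*)-(\pi_n\otimes F)(\varphi)\to0\quad\text{in }\PP^*\text{-probability}.
\end{equation}
Take $\varphi(x,\varepsilon)=f(g_0(x)+\varepsilon)$, with $f$ in a countable determining class of bounded Lipschitz functions. It follows that every distributional limit point of $\pi_n$ is almost surely a stationary law of the model, and hence equals $\pi$. Now \eqref{eq.occ} gives the required convergence of the empirical measure. Finally, the second moment bound implies
\[
\frac1n\sum_t\E^*w(Z_t^*)^2=\E^*(\varepsilon_1^*)^2\,\E^*\pi_n(\ell^2)\to P(w^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.tau}]
Choose $\gamma\in(1/a,1/2)$ and put $\beta=1/2-\gamma$. Let $S_0$ be the set of pairs $q=(x,x')$ in $\R^d\times\R^d$ with $x\ne x'$. For $q'=(y,y')$, define
\[
\omega(q)=|x-x'|^\gamma(1+|x|+|x'|)^{p\beta},\qquad
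k_0(q,q')=\frac{h(x,y)-h(x',y)-h(x,y')+h(x',y')}{\omega(q)\omega(q')}.
\]
The numerator is at most $C|x-x'|^{1/2}|y-y'|^{1/2}$ in absolute value. Thus the section $k_0(\cdot,q')$ has supremum norm at most $C|y-y'|^\beta(1+|y|+|y'|)^{-p\beta}$. Also, $q'\mapsto\omega(q')k_0(\cdot,q')$ is $\frac12$-H\"older in that norm. For sections of norm at least $\delta$, both $|y-y'|^{-1}$ and $|y|+|y'|$ are bounded by a polynomial in $1/\delta$. The covering numbers are therefore polynomial, and $\rho(k_0)<\infty$ by Proposition~\ref{p.ker}(ii).

Let $S$ be the space of finite signed measures on $S_0$, and let $w(z)$ be the total variation of $z$. Put $H(z,z')=\iint k_0\,dz\,dz'$ and $k=H/(w\otimes w)$, with $0/0=0$. Then $\rho(k)\le\rho(k_0)$. Indeed, the supremum over the index reduces to point masses. Each normalized label of a tree is the mean of a random signed point mass, so Jensen's inequality applies.

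Choose measurably an optimal coupling of the conditional law of $X_{t+r}$ given $(X_s)_{s\le t}$ with $P_X$. Restrict it to $S_0$, multiply it by $\omega$, and call the result $\pi_{t,r}$. Since $2\gamma+2\beta=1$, H\"older's inequality gives $\E w(\pi_{t,r})^2\le C\tau_r^{2\gamma}$. As $a\gamma>1$, the measures
\[
g_t=\sum_{r\ge1}\pi_{t,r},\qquad Z_t=\pi_{t,0}+g_t-g_{t-1}
\]
form stationary ergodic sequences with square-integrable total variation. Let $\E_t$ denote conditioning on $(X_s)_{s\le t}$. For fixed $q'=(y,y')$,
\[
\int k_0(q,q')\,Z_t(dq)=\frac1{\omega(q')}\sum_{r\ge0}(\E_t-\E_{t-1})\bigl[h(X_{t+r},y)-h(X_{t+r},y')\bigr]
\]
is a martingale difference. Continuity in $q'$ gives a common exceptional null set, and integration over $q'$ gives (A3). Hence Theorem~\ref{t.lim} applies to $(Z_t)$ and $H$.

By degeneracy, $h(X_s,X_t)=H(\pi_{s,0},\pi_{t,0})$. Moreover, $\sum_{t=1}^n\pi_{t,0}=\sum_{t=1}^nZ_t+g_0-g_n$. Lemma~\ref{l.mart}(i) gives $H(\sum_tZ_t,g_0-g_n)=O_P(\sqrt n)$. Therefore
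\[
nV_n=\frac1n\sum_{s,t}H(Z_s,Z_t)+O_P(n^{-1/2}).
\]
This proves the claim for $nV_n$. The claim for $nU_n$ follows from the ergodic theorem for $h(X_t,X_t)$.
\end{proof}

\end{document}
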